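# THE EXACT DETECTION BOUNDARY FOR A PRINCIPAL COMPONENT IN SPARSE GAUSSIAN LONGITUDINAL REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Inference for sparse longitudinal data often rests on a finite Karhunen-Loève expansion. We determine how small its last eigenvalue can be before the data cease to reveal it. Scores and errors are Gaussian, and each subject has a bounded number of iid visit times. The mean, the error variance function, the design density and the first $\kappa$ components are unknown and have Sobolev smoothness of integer order $p$. One further component, scaled by the square root of its eigenvalue, lies in a given Sobolev ball. We find the exact local asymptotic minimax power for testing $\kappa$ against $\kappa+1$ components, in terms of a Fredholm determinant. The power reaches one when the eigenvalue is a finite multiple of $n^{-2p/(4p+1)}$, and we identify the multiple. Above this boundary the eigenfunction can be estimated with nonvanishing correlation. Below it, in the worst case, every estimator is asymptotically orthogonal to the eigenfunction.

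*Key words and phrases:* Fredholm determinant, functional data, Karhunen-Loève representation, longitudinal data, minimax testing, phase transition.

## 1. Introduction

Principal components are the main device for pooling information across curves that are each seen only a few times; see Yao, Müller, and Wang (2005) and Hall, Müller, and Wang (2006). Such data consist of pairs $(X_{ij},Y_{ij})$, $1\le i\le n$, $1\le j\le N_i$, where $X_{ij}\in[0,1]$ is the time of visit $j$ of subject $i$. We consider the model

$$Y_{ij}=m(X_{ij})+\sum_{k=1}^{\kappa}\xi_{ik}\phi_k(X_{ij})+\xi_{i0}\phi(X_{ij})+\sigma(X_{ij})\varepsilon_{ij}.\tag{1.1}$$

The functions $\phi_1,\dots,\phi_\kappa,\phi$ are orthogonal, and their squared norms are the eigenvalues of the covariance. There are $\kappa$ components if $\phi=0$, and $\kappa+1$ otherwise.

Ma, Yang, and Carroll (2012) obtained a simultaneous confidence band for $m$ in this finite-rank, heteroscedastic model. Later bands include those of Zheng, Yang, and Härdle (2014), Cai and Hu (2024), and Cai, Li, and Hu (2026). Ma, Yang, and Carroll gave two standard errors, one treating the pairs as iid and one using the components, and showed that the two agree to first order. Their model raises a question that comes before the band. When can sparse longitudinal data be told apart from iid data with the same variance function? More generally, which components can the data reveal at all?

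Hall and Vial (2006) discussed how noise obstructs the assessment of dimension. Li, Wang, and Carroll (2013) gave consistent selection criteria for a fixed covariance, and Chakraborty and Panaretos (2022) gave a rank test for curves observed on a common grid. Yan and Yao (2026) obtained minimax rates for estimating eigenfunctions. We know of no earlier result giving the minimax separation rate for the number of components under a sparse design, or the exact constant.

We obtain the rate, the constant and the whole power curve for every fixed $\kappa$, under the Gaussian and Sobolev assumptions of Section 2. For $\kappa=0$ the answer is explicit. If $\|\phi^{(p)}\|_2\le R$, the critical eigenvalue is

$$\lambda_n^*=\left[\frac{R^{1/p}\int_0^1\sigma^4f^{-2}}{c_p\,n\,E\{N_1(N_1-1)\}}\right]^{2p/(4p+1)},\qquad c_p=\frac{2\pi(2p+1)}{(4p+1)^{1+1/(2p)}},\tag{1.2}$$

where $f$ is the design density. For $t<1$, the best worst-case power at level $\alpha$ against eigenvalues of at least $t\lambda_n^*$ is asymptotically

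$$\Phi\Big[\big\{-\tfrac12\log\big(1-t^{2+1/(2p)}\big)\big\}^{1/2}-Z_{1-\alpha}\Big],\tag{1.3}$$

where $\Phi$ is the standard normal distribution function and $Z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. For $t\ge1$ it is one.

The result joins two theories. In nonparametric signal detection (Ermakov (1991); Ingster and Suslina (2003)), an extremal problem over an ellipsoid determines the power, which stays below one at every finite multiple of the rate. In spiked random matrices there is a sharp transition (Baik, Ben Arous, and Péché (2005)), with power envelopes of the logarithmic form in (1.3) (Onatski, Moreira, and Hallin (2013)). Guionnet et al. (2022) treat matrices with inhomogeneous noise and a specified prior. Here no prior is given, entries from one subject are dependent, and the nuisance functions cannot be estimated to within $\lambda_n^*$. The least favorable component must also be optimized over both location and frequency.

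Several tools are borrowed. The frequency weights are those of Ermakov, and the blockwise eigenbases follow Nussbaum (1985). Matching cycle statistics with a second moment is the method of Janson (1995), as used by Mossel, Neeman, and Sly (2015) and Banerjee and Ma (2018). The sub-Gaussian bound on that moment follows Perry et al. (2018), and Banks et al. (2018) connect second moments with nonrecovery. Our eigenvector estimator is related to the Bethe Hessian of Saade, Krzakala, and Zdeborová (2014).

Section 2 states the results. Section 3 decomposes the statistics, and Section 4 defines the procedures. Section 5 discusses limitations. The Appendix contains the proofs.

## 2. Main Results

Let $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure. Let $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ be the operator and Hilbert-Schmidt norms. Fix integers $p\ge1$ and $\kappa\ge0$, constants $R,C_0,\tau>0$, and $\alpha\in(0,1)$. The Sobolev space $H^p[0,1]$ has norm $\|g\|_H=\|g\|_2+\|g^{(p)}\|_2$. Define $\lambda_n$ by

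$$c_p\,n\,\lambda_n^{2+1/(2p)}R^{-1/p}=\tau.\tag{2.1}$$

Our assumptions are the following.

(A1) *The $N_i$ are iid, bounded and at least 2. The $X_{ij}$ are iid with a positive density $f\in H^p[0,1]$. The $\xi_{ik}$ and $\varepsilon_{ij}$ are standard normal. All these variables are independent. The density $f$ and the law of $N_1$ are fixed and unknown.*

(A2) *The parameter $\vartheta=(m,\sigma^2,\phi_1,\dots,\phi_\kappa)$ lies in the set $\Theta$ on which each of these functions has $H$-norm at most $C_0$, $\sigma^2\ge1/C_0$, and the $\phi_k$ are orthogonal with $\|\phi_k\|_2^2\ge1/C_0$.*

(A3) *Under the null hypothesis $\phi=0$. Under the alternative $\phi$ is orthogonal to the $\phi_k$, $\|\phi^{(p)}\|_2\le R$, and $\lambda_n\le\|\phi\|_2^2\le1/C_0$.*

As in Ma, Yang, and Carroll (2012), smoothness is imposed on the scaled components, and the error variance is no smoother than they are. The quantity $\|\phi^{(p)}\|_2^2$ is the contribution of $\phi$ to the expected roughness of a sample path.

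Put $G(x,y)=\sum_{k=1}^\kappa\phi_k(x)\phi_k(y)$. We write $\vartheta_n\to\vartheta$ if the corresponding $m,\sigma^2,G$ converge uniformly. The set $\Theta$ is compact for this convergence. A *sequence of alternatives at* $\vartheta$ is a sequence $(\vartheta_n,\phi)$ of alternatives with $\vartheta_n\to\vartheta$, at any speed; the dependence of $\phi$ on $n$ is suppressed. We call $\vartheta$ *interior* if both constraints on $\sigma^2$ in (A2) are strict.

For a subject with visits $X_1,\dots,X_N$, let $\Omega$ be the inverse of the null covariance matrix $\{G(X_j,X_{j'})+\sigma^2(X_j)\delta_{jj'}\}$. The information about the covariance between times $x$ and $y$ is

$$w(x,y)=f(x)f(y)\,E\big\{N(N-1)(\Omega_{11}\Omega_{22}+\Omega_{12}^2)\mid X_1=x,X_2=y\big\}.\tag{2.2}$$

For a finite measure $\nu$, let $W[\nu]$ be the integral operator on $L^2(\nu)$ with kernel $w$. We identify a density with its measure. For $1\le L\le\infty$, define

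$$F_L(\nu)=\sum_{l=1}^L\frac{\tau^l\operatorname{tr}W[\nu]^l}{2l},\qquad s_L^2=\inf_eF_L(e^2),\qquad D=\inf_e\|W[e^2]\|,\tag{2.3}$$

where $e$ ranges over the square integrable probability densities on $[0,1]$.

**Proposition 1.** *Under* (A1) *and* (A2), *$w$ is continuous, positive and positive semidefinite. For any kernel with these three properties the following hold.*

(i) *For $L<\infty$, the infimum $s_L^2$ is attained at a unique $e_L$. This density is continuous and lies between positive constants depending only on $\max w/\min w$. Both $e_L$ and $s_L$ depend continuously on $w$ in the supremum norm.*

(ii) *For $L<\infty$ and every probability measure $\nu$, $F_L(e_L\nu)\ge s_L^2$.*

(iii) *As $L\to\infty$, $s_L\uparrow s_\infty$.*

We have $D\ge\min w>0$. If $\tau D\ge1$ then $s_\infty=\infty$. If $\tau D<1$ then

$$s_\infty^2=\inf_{e:\ \tau\|W[e^2]\|<1}\Big\{-\tfrac12\log\det\big(I-\tau W[e^2]\big)\Big\}<\infty .$$

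In the theorems, $s_L$ and $D$ are evaluated at $\vartheta$. The procedures use $\kappa,p,R,C_0,\tau,\alpha,L$, and no other knowledge of the model.

**Theorem 1.** *Assume* (A1)–(A3).

(i) *For each $L<\infty$, the null rejection probability of the test in Section 4 tends to $\alpha$ uniformly on $\Theta$. Along every sequence of alternatives at any $\vartheta\in\Theta$,*
$$\liminf_{n\to\infty}P(\text{reject})\ge\Phi(s_L-Z_{1-\alpha}).$$

(ii) *Let $\vartheta$ be interior. For any tests with asymptotic level at most $\alpha$ at $\vartheta$, there is a sequence of alternatives at $\vartheta$ along which*
$$\limsup_{n\to\infty}P(\text{reject})\le\Phi(s_\infty-Z_{1-\alpha}).$$

The local asymptotic minimax power is therefore $\Phi(s_\infty-Z_{1-\alpha})$. Both error probabilities can be made arbitrarily small if and only if $\tau D\ge1$.

The same boundary governs the eigenfunction $\psi=\phi/\|\phi\|_2$. We consider estimators with $\|\widehat\psi\|_2\le1$ and allow randomization.

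**Theorem 2.** *Assume* (A1)–(A3).

(i) *If $\tau D>1$ and $L$ is large enough, the estimator in Section 4 satisfies $\liminf E\langle\widehat\psi,\psi\rangle^2>0$ along every sequence of alternatives at $\vartheta$.*

(ii) *If $\tau D<1$ and $\vartheta$ is interior, then for any estimators there is a sequence of alternatives at $\vartheta$ along which $E\langle\widehat\psi,\psi\rangle^2\to0$.*

**Corollary 1.** *Under* (A1)–(A3), *the critical eigenvalue at an interior $\vartheta$ is $\{R^{1/p}/(c_pnD)\}^{2p/(4p+1)}$. For $\kappa=0$ it equals* (1.2), *and the minimax power below it is* (1.3).

Indeed, for $\kappa=0$ the operator $W[e^2]$ has the single nonzero eigenvalue $E\{N(N-1)\}\int e^2f^2\sigma^{-4}$. By the Cauchy-Schwarz inequality this is least for $e\propto\sigma^4f^{-2}$.

## 3. Decomposition

Write $a_n\lessapprox b_n$ if $|a_n|\le b_n(\log n)^C$ for some $C$ and all large $n$. Divide $[0,1]$ into $B=\lceil n^{1/(4p+1)}/\log^4n\rceil$ intervals $\chi_J$ of length $h=1/B$, with midpoints $x_J$. Set

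$$\omega=\Big\{\frac{(4p+1)R^2}{\lambda_n}\Big\}^{1/(2p)},\qquad K=\frac{h\omega}{\pi},\qquad\gamma=\frac{(4p+1)\tau}{4pn\lambda_n}.$$

Then $K\asymp\log^4n$ and $\gamma\lessapprox(nB)^{-1/2}$. The quantities $\lambda_n$, $h^{2p}$ and $(B/n)^{1/2}$ agree up to powers of $\log n$. With $a(t)=(1-t^{2p})_+$, direct integration and (2.1) give

$$\gamma BK\!\int_0^1\!a=\lambda_n,\qquad\gamma BK\omega^{2p}\!\int_0^1\!t^{2p}a(t)\,dt=R^2,\qquad n\gamma^2BK\!\int_0^1\!a^2=\tau.\tag{3.1}$$

Let $\Pi$ be the $L^2$ projection on the functions that are polynomials of degree less than $p$ on each $\chi_J$. On the complement of these polynomials in $H^p(\chi_J)$, the form $\int(g^{(p)})^2$ has orthonormal eigenfunctions $g_{Jk}$ with eigenvalues $h^{-2p}\mu_k$, $k\ge1$. Periodic functions have finite codimension in $H^p$, so the min-max principle gives $\mu_k\sim(\pi k)^{2p}$.

Put $a_k=\{1-\mu_k/(\pi K)^{2p}\}_+$ and $\theta_{Jk}=\langle\phi,g_{Jk}\rangle$. Since $h^{-2p}\sum\mu_k\theta_{Jk}^2=\|\phi^{(p)}\|_2^2\le R^2$,

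$$\sum_{J,k}a_k\theta_{Jk}^2\ge\|\phi\|_2^2-\|\Pi\phi\|_2^2-\frac{\lambda_n}{4p+1}.\tag{3.2}$$

For a continuous positive density $e$, or a sequence converging uniformly to it, define

$$v_{Jk}=\gamma\,e(x_J)\,a_k,\tag{3.3}$$

and discard the indices of zero weight. By (3.1) and the Sobolev embedding, this system has the following properties.

(B1) *Each $\chi_J$ supports $\lessapprox1$ orthonormal functions $g_{Jk}$. They are orthogonal to polynomials of degree less than $p$, and $\|g_{Jk}\|_\infty\lessapprox B^{1/2}$. Moreover $0\le v_{Jk}\le C\gamma$, and $nB\sum_kv_{Jk}^2-\tau e(x_J)^2\to0$ uniformly in $J$.*

For now let $\widehat\vartheta\in\Theta$ be a nonrandom working parameter. Write $S(x)=G(x,x)+\phi^2(x)+\sigma^2(x)$ for the true variance and $\widehat S(x)=\widehat G(x,x)+\widehat\sigma^2(x)$. The true parameter $(\vartheta_n,\phi)$, null or alternative, is assumed to satisfy

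(B2) *$\vartheta_n\to\vartheta$, $\ \|\phi\|_2^2\lessapprox\lambda_n$, and $\|\widehat m-m\|_2+\|\widehat G-G\|_2+\|\widehat S-S\|_2\lessapprox n^{-1/4}$.*

By compactness, (B2) implies $\widehat\vartheta\to\vartheta$ and $\|\phi\|_\infty\to0$.

Use $n'$ subjects, where $n'/n\to1$. Let $u(x)$ be the vector with coordinates $v_{Jk}^{1/2}g_{Jk}(x)$, and let $U_i=\widehat\Omega_i\{Y_{ij}-\widehat m(X_{ij})\}_j$. Define the score matrices and the cycle statistics

$$A_i=\sum_{j\ne j'}\big(U_{ij}U_{ij'}-\widehat\Omega_{i,jj'}\big)\,u(X_{ij})u(X_{ij'})^{\rm T},$$

$$T_l=\sum_{i_1,\dots,i_l\ \rm distinct}\operatorname{tr}(A_{i_1}\cdots A_{i_l}),\qquad T=\sum_{l=1}^L\frac{T_l}{2l}.\tag{3.4}$$

Decompose $A_i=M/n'+Z_i$, where $M=n'EA_1$. A tilde marks quantities computed from the kernel $\widetilde w$, which is (2.2) at $\widehat\vartheta$. Thus $\widetilde w\to w$ uniformly. The signal is the positive semidefinite matrix

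$$M_\phi=n'\iint u(x)u(y)^{\rm T}\,\widetilde w(x,y)\phi(x)\phi(y)\,dx\,dy,$$

and its spectrum is described by the measure $\nu_\phi=n'\sum_{J,k}v_{Jk}\theta_{Jk}^2\,\delta_{x_J}$.

**Proposition 2.** *Under* (A1)–(A3), (B1) *and* (B2), *$\operatorname{tr}M_\phi\lessapprox1$ and $\|M-M_\phi\|_{\rm HS}\to0$. Also $\|M_\phi\|=\|\widetilde W[\nu_\phi]\|+o(1)$. For each $l\ge1$, both $\operatorname{tr}M^l$ and $\operatorname{tr}M_\phi^l$ equal $\operatorname{tr}\widetilde W[\nu_\phi]^l+o(1)$.*

**Proposition 3.** *Under the same conditions, for each $L<\infty$,*
$$T-\widetilde F_L(\nu_\phi/\tau)\ \to_d\ N\{0,F_L(e^2)\}.$$

## 4. Implementation

Reserve $\lfloor n/\log n\rfloor$ pilot subjects, and let the other $n'$ form the main sample. Let $\widehat\vartheta$ minimize over $\Theta$ the pilot average of

$$\{Y_1-m(X_1)\}^2+\{Y_1^2-m^2(X_1)-G(X_1,X_1)-\sigma^2(X_1)\}^2+\{Y_1Y_2-m(X_1)m(X_2)-G(X_1,X_2)\}^2 .$$

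Let $\widehat f$ be a continuous, positive and uniformly consistent pilot estimator of $f$. An interpolated histogram with about $n^{1/3}$ bins, increased by $1/n$, will do. Define $\widehat w$ by (2.2), using $\widehat\vartheta$, $\widehat f$ and the pilot empirical law of $(N,X_3,\dots,X_N)$. Let $\widehat e_L$ and $\widehat s_L$ solve (2.3) for $\widehat w$.

**Proposition 4.** *Assume* (A1)–(A3), *$\vartheta_n\to\vartheta$ and $\|\phi\|_2^2\lessapprox\lambda_n$. With probability tending to one, the sum of the three errors in* (B2) *is at most $n^{-1/4}\log n$. Also $\|\widehat w-w\|_\infty\to_p0$.*

Compute (3.4) on the main sample, with $e=\widehat e_L$ in (3.3). This statistic ignores $\Pi\phi$, which we treat separately. Let $b(x)$ be the vector of normalized Legendre polynomials of degree less than $p$ on the $\chi_J$. Let $\widehat C$ be the symmetric part of

$$\frac1{n'}\sum_i\{Y_{i1}-\widehat m(X_{i1})\}\{Y_{i2}-\widehat m(X_{i2})\}\,b(X_{i1})b(X_{i2})^{\rm T},$$

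regarded as an operator on the range of $\Pi$.

**The test.** Reject if $T>Z_{1-\alpha}\widehat s_L$, or if the $(\kappa+1)$th largest eigenvalue of $\widehat C$ exceeds $\lambda_n/\log n$.

**The estimator.** With probability $1/2$, take one of the leading $\kappa+2$ eigenfunctions of $\widehat C$, chosen uniformly. Otherwise, put $z=(\tau\|\widehat W[\widehat e_L^2]\|)^{-3/4}$, let $\widehat y$ be a leading unit eigenvector of

$$\sum_i(A_i-zA_i^2),\tag{4.1}$$

and set $\widehat g=\widehat y^{\rm T}u$ and $\widehat\psi=\widehat g\,1_{[0,V]}/\|\widehat g\|_2$. Here $V$ is independent of the data. It equals one with probability $1/2$ and is otherwise uniform on $[0,1]$.

## 5. Discussion

For $\kappa=0$, the visit counts enter only through $nE\{N(N-1)\}$, the expected number of ordered within-subject pairs. The long cycles matter. At $\tau D=1$ we have $s_1^2=1/2$, so the guarantee for $L=1$ at the 5% level is a power of about $0.17$, while the minimax power is one. For $\kappa\ge1$ the stronger components change the information unevenly over pairs of times. The density $e$ describes where a weak component is hardest to see.

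The lower bounds use the freedom to replace $\sigma^2$ by $\sigma^2-\phi^2$, so they do not apply when the error variance is known to be constant. We have not treated non-Gaussian data, growing numbers of visits, unknown $p$ and $R$, or recovery at $\tau D=1$. The procedures are designed to show that the bounds are attained. We make no claim about their finite-sample behavior.

## Appendix

The positive constants $c$ and $C$ may change from line to line.

### A.1. Preliminaries

Call a function $\Gamma$ of the visit times *regular* if it is a fixed smooth function of the values, at those times, of finitely many functions of bounded $H$-norm. The entries of $\Omega$ and $\widehat\Omega$ are regular. So are the conditional moments of the $U_j$ given the design, and their products with $\prod_jf(x_j)$.

A regular function is bounded and Hölder continuous of order $1/2$. By the chain rule,

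$$|\partial_j^r\Gamma|\le\Lambda(x_j),\qquad|\partial_j^r\partial_{j'}^r\Gamma|\le\Lambda(x_j)\Lambda(x_{j'})\qquad(r\le p,\ j\ne j'),\tag{A.1}$$

for some $\Lambda$ with $\|\Lambda\|_2\le C$. These bounds survive averaging over the other visits and over $N$.

We use the following known results.

**Lemma A.1.** *Let $Z$ be a sum of independent centered symmetric $d\times d$ matrices of norm at most $\varrho$, where $d\ge2$. Put $\varsigma^2=\|EZ^2\|$, and let $\upsilon^2$ be the norm of the covariance matrix of the entries of $Z$.*

(i) (Tropp (2012)) *With probability at least $1-2/d$, $\|Z\|\le C\{\varsigma(\log d)^{1/2}+\varrho\log d\}$.*

(ii) (Brailovskaya and van Handel (2024), combined with Bandeira et al. (2024)) *Choose symmetric $C_r$ so that $\sum_r\eta_rC_r$, with iid standard normal $\eta_r$, has the covariance of $Z$. Put $\mathbf a=\sum_rC_r\otimes\ell_r$, where the $\ell_r$ are the creation operators on the full Fock space, so that $\ell_r^*\ell_s=\delta_{rs}I$. Let $A_0$ be nonrandom and symmetric. With probability at least $1-2/d$, the upper ends of the spectra of $A_0+Z$ and $A_0\otimes I+\mathbf a+\mathbf a^*$ differ by at most*
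$$C\{(\upsilon\varsigma)^{1/2}+\upsilon+\varrho^{1/3}\varsigma^{2/3}+\varrho\}\log d .$$

When applying this lemma, we multiply the contribution of subject $i$ by $1\{\max_j|Y_{ij}|\le\log n\}$. With probability tending to one nothing changes. Means and covariances change by less than any power of $1/n$.

**Proof of Proposition 1.** Fix $N$ and $X_3,\dots,X_N$. Let $G'$ be the conditional covariance of the null curve given the responses at those visits. Put $S'(x)=G'(x,x)+\sigma^2(x)$ and $\rho(x,y)=G'(x,y)/\{S'(x)S'(y)\}^{1/2}$. The upper $2\times2$ block of $\Omega$ is the inverse of the conditional covariance of $(Y_1,Y_2)$. Hence

$$\Omega_{11}\Omega_{22}+\Omega_{12}^2=\frac{1+\rho^2}{S'(x)S'(y)(1-\rho^2)^2}=\sum_{j\ge0}\frac{(2j+1)\rho(x,y)^{2j}}{S'(x)S'(y)} .$$

This is positive, and it is positive semidefinite by the Schur product theorem. Continuity of $w$ follows from regularity.

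Write $w(x,y)=\langle\zeta(x),\zeta(y)\rangle$, with $\zeta$ a continuous map into a Hilbert space. The nonzero spectrum of $W[\nu]$ is that of $\int\zeta\otimes\zeta\,d\nu$. Thus $F_L$ is convex and increasing in $\nu$, and $e\mapsto F_L(e^2)$ is convex and continuous on $L^2$. The term $l=1$ makes this map strongly convex. It therefore has a unique minimizer $e_L$ on the hyperplane $\int e=1$.

The gradient of $F_L$ at $e_L^2$ is the continuous function

$$r(x)=\frac12\sum_{l=1}^L\tau^l\int w(x,x_1)w(x_1,x_2)\cdots w(x_{l-1},x)\prod_{j<l}e_L^2(x_j)\,dx_j ,$$

whose first term is $\tau w(x,x)/2$. It is positive, and $\max r/\min r\le(\max w/\min w)^2$. Stationarity says that $e_Lr$ is constant, which gives positivity, continuity and the bounds in (i).

If kernels converge uniformly, strong convexity gives $L^2$ convergence of the minimizers. Then $r$, and hence $e_L$, converges uniformly. This proves (i). By convexity,

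$$F_L(e_L\nu)\ge s_L^2+\int re_L\,(d\nu-e_L\,dx)=s_L^2,$$

which is (ii).

For (iii), let $e$ be a weak $L^2$ limit point of the $e_L$. Weak lower semicontinuity gives $F_{L_0}(e^2)\le\lim_Ls_L^2$ for every $L_0$. So $s_\infty\le\lim_Ls_L$, and the reverse inequality is clear. ∎

### A.2. Proofs of Propositions 2–4

**Proof of Proposition 2.** Let $\Delta$ be the conditional second moment matrix of $\{Y_j-\widehat m(X_j)\}_j$ minus $\widehat\Omega^{-1}$. The conditional mean of $U_1U_2-\widehat\Omega_{12}$ is $(\widehat\Omega\Delta\widehat\Omega)_{12}$, so

$$M=n'\iint u(x)u(y)^{\rm T}f(x)f(y)\,E\Big\{N(N-1)\sum_{j,j'}\widehat\Omega_{1j}\Delta_{jj'}\widehat\Omega_{j'2}\,\Big|\,X_1=x,X_2=y\Big\}dx\,dy .$$

With $\delta=m-\widehat m$, we have $\Delta_{jj}=(S-\widehat S+\delta^2)(X_j)$. For $j\ne j'$, $\Delta_{jj'}$ is the value at $(X_j,X_{j'})$ of $\phi\otimes\phi+\delta\otimes\delta+G-\widehat G$. The terms $\phi\otimes\phi$ with $\{j,j'\}=\{1,2\}$ give exactly $M_\phi$.

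We show that each remaining term contributes to entry $(Jk,J'k')$ at most $C\lambda_n^{-1}y_Jy'_{J'}$, where the vectors $y,y'$ have Euclidean norms satisfying $|y||y'|\lessapprox\lambda_nn^{-c}$. Such a matrix has Hilbert-Schmidt norm and trace $\lessapprox n^{-c}$.

Let $P$ and $\widehat P$ project on the ranges of $G$ and $\widehat G$. Then

$$G-\widehat G=(G-\widehat G)P+\widehat P(G-\widehat G)(I-P).$$

By (A2), both ranges have orthonormal bases of bounded $H$-norm. Consequently every term other than those from $\phi\otimes\phi$ is a bounded sum of regular functions, each multiplied by a factor $g(X_j)$ with $\|g\|_2\lessapprox n^{-1/4}$.

At least one of $x,y$, say $x$, is not the argument of $g$. Integrate over $x$ first. By (A.1) and orthogonality to polynomials, the integral against $g_{Jk}$ is at most $Ch^p\|\Lambda1_{\chi_J}\|_2$, which we take as $y_J$. The remaining integral is at most a constant times $y'_{J'}=\|g1_{\chi_{J'}}\|_2+h^{1/2}\|g\|_2$. Thus

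$$|y||y'|\lessapprox h^pn^{-1/4}\lessapprox\lambda_nn^{-1/(16p+4)} .$$

In a term $\phi\otimes\phi$ with $\{j,j'\}\ne\{1,2\}$, one of $x,y$ is again not an argument of $\phi$. The same calculation gives $|y||y'|\le Ch^p\|\phi\|_2^2\lessapprox\lambda_n^{3/2}$.

Next, in $M_\phi$, replace $\widetilde w$ on $\chi_J\times\chi_{J'}$ by $\widetilde w(x_J,x_{J'})$. The error has the same form, with $|y||y'|\le Ch^{1/2}\|\phi\|_2^2$. The resulting matrix has entries

$$n'\,\widetilde w(x_J,x_{J'})\,v_{Jk}^{1/2}\theta_{Jk}\,v_{J'k'}^{1/2}\theta_{J'k'} .$$

It is positive semidefinite, has the nonzero spectrum of $\widetilde W[\nu_\phi]$, and has trace at most $C\|\phi\|_2^2/\lambda_n\lessapprox1$. All errors are polynomially small, so the assertions follow. ∎

**Proof of Proposition 3.**

*Step 1: one subject.* Associate with entry $(Jk,J'k')$ the edge $\{J,J'\}$, which is a loop if $J=J'$. The *cost* $q$ of a list of entries is the number of intervals touched by their edges, plus the number of those intervals that carry a loop.

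A product of $r$ entries of $A_1$ vanishes unless $q$ distinct visits fall in prescribed intervals. That event has probability $O(B^{-q})$, and $|u(x)|^2\lessapprox(B/n)^{1/2}$. Each single entry has cost 2, and deleting an entry lowers the cost by at most 2. Centering therefore preserves the bound, and

$$E\prod_{t=1}^r|(Z_1)_{a_tb_t}|\lessapprox(B/n)^{r/2}B^{-q}.\tag{A.2}$$

Let $w_n(x,y)=f(x)f(y)E\{N(N-1)(U_1U_2-\widehat\Omega_{12})^2\mid X_1=x,X_2=y\}$. By (B2) and the Gaussian fourth moment formula, $w_n\to w$ uniformly. For $a=(J,k)$, $b=(J',k')$ and any $a',b'$,

$$E(Z_1)_{ab}(Z_1)_{a'b'}-w_n(x_J,x_{J'})v_av_b(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'})\lessapprox(B/n)B^{-q-1/2}.\tag{A.3}$$

To see this, sort the terms by the visits they use. Terms using the same pair of visits twice give the main term, by orthonormality and Hölder continuity of $w_n$. Every other term, including the product of the means, involves at least $q$ visit times, one of which enters through a single $g_{Jk}$. That function has integral zero and multiplies a Hölder function, which gains the factor $h^{1/2}$.

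Finally, for any matrix $Q$,

$$E\{\operatorname{tr}(Z_1Q)\}^2\le C\iint\{u(x)^{\rm T}Qu(y)\}^2dx\,dy\le C\gamma^2\|Q\|_{\rm HS}^2.\tag{A.4}$$

*Step 2: terms containing $M$.* Substitute $A_i=M/n'+Z_i$ in $T_l$. The term with no $Z_i$ is $\operatorname{tr}M^l+o(1)$. A mixed term is a bounded multiple of

$$\sum_{i_1,\dots,i_s\ \rm distinct}\operatorname{tr}(Z_{i_1}M^{r_1}\cdots Z_{i_s}M^{r_s}),$$

with some $r_j\ge1$. Summands with different sets of subjects are uncorrelated. By the $s$-fold tensor power of (A.4), the second moment is at most $s!\,(Cn\gamma^2)^s\prod_j\|M^{r_j}\|_{\rm HS}^2$. This is $\lessapprox1/B$, because $\|I\|_{\rm HS}^2\lessapprox B$ and $\|M\|_{\rm HS}\lessapprox1$.

*Step 3: centered cycles.* Let $T_l^0$ be $T_l$ with $Z_i$ in place of $A_i$. Expand $E\prod_tT^0_{l_t}$, and put $r=\sum_tl_t$. Each factor gives a closed walk on the intervals, whose edges are labeled by distinct subjects.

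Consider a coincidence pattern with $s$ subjects and $d$ intervals. There are boundedly many patterns. Each subject must occur at least twice, so $s\le r/2$. If $q_i$ is the cost of the entries of subject $i$, then (A.2) bounds the contribution of the pattern by

$$\lessapprox n^sB^d(B/n)^{r/2}B^{-\sum q_i}=(B/n)^{r/2-s}B^{\,s+d-\sum q_i}.$$

Every $q_i\ge2$. Every interval contributes at least 2 to $\sum q_i$, since it carries a loop or is touched by two subjects. Hence $\sum q_i\ge\max(2s,2d)$. The contribution tends to zero unless $2s=r$ and $\sum q_i=2s=2d$.

In that case each subject has a single edge, used twice, and these edges form a 2-regular multigraph. A closed walk without repeated edges must traverse a whole component. The walks are therefore matched in pairs of equal length, with different pairs on disjoint cycles.

For $l\ge2$, a labeled cycle has $2l$ parametrizations, all giving the same trace. For $l=1$, the factor 2 comes from the two Kronecker terms in (A.3). By (A.3), a pair of length $l$ contributes

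$$2l\sum_{J_1,\dots,J_l}\prod_{t=1}^l\Big\{n'w_n(x_{J_t},x_{J_{t+1}})\sum_kv_{J_tk}^2\Big\}+o(1)\ \to\ 2l\,\tau^l\operatorname{tr}W[e^2]^l,$$

where $J_{l+1}=J_1$. Dropping the distinctness restrictions within and between pairs changes the sums by $o(1)$.

The joint moments thus converge to those of independent centered normal variables with these variances. The method of moments and Proposition 2 finish the proof. ∎

**Proof of Proposition 4.** The set $\Theta$ has supremum-norm entropy $O(\epsilon^{-1/p})$ (Birman and Solomjak (1967)). The loss is Lipschitz in $\vartheta$ with factor $C(1+Y_1^2+Y_2^2)$, so its bracketing integral is bounded. By Theorem 2.14.2 of van der Vaart and Wellner (1996), the empirical and expected losses differ uniformly by $O_p\{(\log n/n)^{1/2}\}$.

Up to an additive constant, the expected loss is the sum of the squared $L^2$ distances, under the design law, from the three true regression functions. At $\vartheta_n$ this sum is at most

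$$C\|\phi\|_\infty^2\|\phi\|_2^2\le C\|\phi\|_2^3\lessapprox n^{-3/5}.$$

At $\widehat\vartheta$ it is therefore $O_p\{(\log n/n)^{1/2}\}$, which gives the first assertion. The second follows from compactness of $\Theta$ and the uniform law of large numbers over $(x,y,\vartheta)$. ∎

### A.3. Proof of Theorem 1

**Lemma A.2.** *Let $\overline C$ be the mean of $\widehat C$ given the pilot sample. Along any null or alternative sequence, $\|\widehat C-\overline C\|=o_p(\lambda_n/\log n)$. For large $n$, the $(\kappa+1)$th eigenvalue of $\overline C$ is at least $c\|\Pi\phi\|_2^2-Ch\|\phi\|_2^2$.*

**Proof.** Since $|b(x)|^2\le CB$, Lemma A.1(i) applies with $\varsigma^2\le CB/n$ and $\varrho\lessapprox B/n$. The deviation is $O_p\{(B\log n/n)^{1/2}\}=O_p(\lambda_n\log^{-3/2}n)$. Further,

$$\overline C=\sum_{k=1}^\kappa\{\Pi(f\phi_k)\}^{\otimes2}+\{\Pi(f\phi)\}^{\otimes2}+[\Pi\{f(m-\widehat m)\}]^{\otimes2}.\tag{A.5}$$

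Let $g=g_1+t\phi$, with $g_1$ in the span of the $\phi_k$. Approximating $f$ by a step function gives $\|\Pi(fg)\|_2\ge c\|\Pi g\|_2-Ch^{1/2}\|g\|_2$. Also $\|g_1-\Pi g_1\|_2\le Ch\|g_1\|_2$ and $g_1\perp\phi$. Therefore

$$\|\Pi(fg)\|_2^2\ge c\|g_1\|_2^2+t^2\big(c\|\Pi\phi\|_2^2-Ch\|\phi\|_2^2\big).$$

This bounds below the Gram matrix of the first $\kappa+1$ functions in (A.5). ∎

**Proof of Theorem 1(i).** It suffices to argue along subsequences. Whenever Proposition 4 applies, we may condition on the pilot sample and assume that (B2) holds, that $\widehat e_L\to e_L$ uniformly, and that $\widehat s_L\to s_L$.

Under a null sequence $\vartheta_n\to\vartheta$, the last term in (A.5) has norm $\lessapprox n^{-1/2}$, and so is $o(\lambda_n/\log n)$. The eigenvalue criterion thus rejects with probability tending to zero. Proposition 3 gives $T/\widehat s_L\to_dN(0,1)$. Uniformity follows from compactness of $\Theta$.

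Under an alternative,

$$\|\phi\|_2^2\le\|\Pi\phi\|_2^2+Ch^{2p}.\tag{A.6}$$

If $\|\Pi\phi\|_2^2\ge\lambda_n(\log n)^{-1/2}$, then Lemma A.2 and (A.6) show that the power tends to one.

Otherwise $\|\phi\|_2^2\lessapprox\lambda_n$. By (3.3), $\nu_\phi=\tau\widehat e_L\nu$, where

$$\nu=\frac{n'}n\,\frac{4p+1}{4p\lambda_n}\sum_{J,k}a_k\theta_{Jk}^2\,\delta_{x_J}.\tag{A.7}$$

By (3.2), $\nu$ has mass at least $1-o(1)$. Let $\nu^\circ$ be $\nu$ normalized to mass one. Proposition 1(ii) gives

$$\widetilde F_L(\widehat e_L\nu)\ge\{1-o(1)\}\widetilde F_L(\widehat e_L\nu^\circ)=F_L(e_L\nu^\circ)+o(1)\ge s_L^2+o(1).$$

By Proposition 3, $T$ minus the left side tends in law to $N(0,s_L^2)$. This proves the power bound. ∎

We next construct the least favorable alternatives. Suppose that $\vartheta$ is interior and $\tau D<1$. The map $e\mapsto\int e^2\zeta\otimes\zeta$ is continuous from $L^2$ to the trace class. Hence we can choose a continuous positive density $e$ and $\epsilon>0$ such that $\tau'=(1+\epsilon)^3\tau$ satisfies $\tau'\|W[e^2]\|<1$, and

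$$V_\infty=-\tfrac12\log\det(I-\tau'W[e^2])$$

is as close to $s_\infty^2$ as we wish. Let $V_L$ be $F_L(e^2)$ with $\tau'$ in place of $\tau$.

On $\chi_J$, restrict the form $\int(g^{(p)})^2$ to the functions that satisfy two conditions:

- their derivatives of order less than $p$ vanish at both endpoints;
- they are orthogonal to the polynomials of degree less than $p$ and to $\phi_1,\dots,\phi_\kappa$.

Now let $g_{Jk}$ denote the eigenfunctions of the restricted form. By the min-max principle, the $k$th eigenvalue is at most $h^{-2p}\mu_{k+2p+\kappa}$. With independent uniform signs $\eta_{Jk}$, put

$$v_{Jk}=(1+\epsilon)^2\gamma\,e(x_J)\,a\{(1+\epsilon)k/K\},\qquad\phi=\sum_{J,k}\eta_{Jk}v_{Jk}^{1/2}g_{Jk}.$$

By (3.1), (B1) holds with $\tau'$. For every choice of signs, $\phi\in H^p[0,1]$, $\|\phi\|_\infty^2\lessapprox\lambda_n$, and

$$\|\phi\|_2^2\sim(1+\epsilon)\lambda_n,\qquad\|\phi^{(p)}\|_2^2\le(1+\epsilon)^{1-2p}R^2+o(1).$$

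Replace $\sigma^2$ by $\sigma^2-\phi^2$, and keep the rest of $\vartheta$. The Sobolev product inequality gives $\|\phi^2\|_H\le C\|\phi\|_\infty\|\phi\|_H\to0$, so these are alternatives at $\vartheta$. Let $\mathcal L_\phi$ be their likelihood ratios with respect to the null law at $\vartheta$, and let $E_0$ be expectation under that law.

**Lemma A.3.** *Let $\phi'$ be an independent copy of $\phi$. If $t\ge1$ and $t\tau'\|W[e^2]\|<1$, then*
$$\limsup E_{\phi,\phi'}(E_0\mathcal L_\phi\mathcal L_{\phi'})^t\le\det(I-t\tau'W[e^2])^{-1/2}.$$

**Proof.** The covariance of one subject is perturbed by the matrix $\Delta$ with zero diagonal and off-diagonal entries $\phi(X_j)\phi(X_{j'})$. Given the design, the null mean of the product of the two likelihood ratios for this subject is the Gaussian integral

$$\det(I-\Omega\Delta\Omega\Delta')^{-1/2}=1+\tfrac12\operatorname{tr}(\Omega\Delta\Omega\Delta')+O(\|\phi\|_\infty^4\|\phi'\|_\infty^4).$$

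The remainder is $\lessapprox\lambda_n^4$, and so is $o(1/n)$.

Average the trace over the design. The terms in which $\Delta$ and $\Delta'$ use the same pair of visits sum to

$$I(\phi,\phi')=\iint w(x,y)\,(\phi\phi')(x)\,(\phi\phi')(y)\,dx\,dy .$$

Every other term has one visit that appears only in $\Delta$ and another that appears only in $\Delta'$. The $p$-fold antiderivative of $\phi$ vanishes, with its first $p-1$ derivatives, at the ends of each $\chi_J$. It is bounded by $h^p\|\phi\|_\infty$. Integrate by parts $p$ times in both visits and use (A.1). The term is then $\lessapprox h^{2p}\lambda_n^2\lessapprox B^{1-2p}/n$, which is $o(1/n)$. Uniformly in the signs, therefore,

$$E_0\mathcal L_\phi\mathcal L_{\phi'}\le\exp\{nI(\phi,\phi')/2+o(1)\}.$$

Take $\widehat\vartheta=\vartheta$ and $n'=n$ in Section 3, so that (B2) holds. Then $nI(\phi,\phi')=\eta^{\rm T}M_{\phi'}\eta$. With $\mathbf g\sim N(0,M_{\phi'})$ and $\cosh x\le\exp(x^2/2)$,

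$$E_\eta\exp(t\eta^{\rm T}M_{\phi'}\eta/2)=E_{\mathbf g}E_\eta\exp(t^{1/2}\eta^{\rm T}\mathbf g)\le E\exp(t|\mathbf g|^2/2)=\det(I-tM_{\phi'})^{-1/2},$$

provided that $t\|M_{\phi'}\|<1$.

The measure $\nu_{\phi'}$ does not depend on the signs, and it converges weakly to $\tau'e^2$. By Proposition 2, $\operatorname{tr}M_{\phi'}^l\to\tau'^l\operatorname{tr}W[e^2]^l$ for each $l$, uniformly in the signs. Hence $\limsup\|M_{\phi'}\|\le\tau'\|W[e^2]\|$. Dominated convergence in the series for the log determinant completes the proof. ∎

**Proof of Theorem 1(ii).** There is nothing to prove if $\tau D\ge1$. Otherwise let $\mathcal L=E_\phi\mathcal L_\phi$. Lemma A.3 gives $\limsup E_0\mathcal L^2\le\exp(V_\infty)$.

Form $T$ from the system just constructed, with $\widehat\vartheta=\vartheta$. By Proposition 3, $T\to_dN(0,V_L)$ under the null. The same proposition gives $T\to_dN(V_L,V_L)$ along every sequence of signs, and hence under the mixture.

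Put $\ell(t)=\exp(t-V_L/2)$ and $\ell_c=\min(\ell,c)$. Expanding the square and using both limits,

$$\limsup_{c\to\infty}\limsup_{n\to\infty}E_0\{\mathcal L-\ell_c(T)\}^2\le\exp(V_\infty)-\exp(V_L).$$

Let $\Psi$ be a test of asymptotic level at most $\alpha$, and put $c_0=\ell(Z_{1-\alpha}V_L^{1/2})$. Then

$$E_0\Psi\ell_c(T)\le c_0E_0\Psi+E_0\{\ell_c(T)-c_0\}_+\le\Phi(V_L^{1/2}-Z_{1-\alpha})+o(1).$$

Letting $c\to\infty$ and then $L\to\infty$, we obtain $\limsup E_0\Psi\mathcal L\le\Phi(V_\infty^{1/2}-Z_{1-\alpha})$. For each $n$, some choice of signs has power no larger than this average. A diagonal argument with $V_\infty\to s_\infty^2$ finishes the proof. ∎

### A.4. Proof of Theorem 2

**Proof of (ii).** Use the same random alternatives, and put $\psi'=\phi'/\|\phi'\|_2$. The average of $E\langle\widehat\psi,\psi\rangle^2$ over the signs is

$$E_0\big\langle\widehat\psi^{\otimes2},E_\phi(\mathcal L_\phi\psi^{\otimes2})\big\rangle\le\big[E_{\phi,\phi'}\{\langle\psi,\psi'\rangle^2E_0\mathcal L_\phi\mathcal L_{\phi'}\}\big]^{1/2}.$$

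We have $\langle\psi,\psi'\rangle^2\le1$ and $E\langle\psi,\psi'\rangle^2=\sum v_{Jk}^2/(\sum v_{Jk})^2\to0$. Hölder's inequality and Lemma A.3, with some $t>1$, show that the bound tends to zero. ∎

**Proof of (i).** We return to the system (3.3). Put $\rho=\tau\|W[e_L^2]\|\ge\tau D>1$. For a probability measure $\nu^\circ$, put $x=\tau\|W[e_L\nu^\circ]\|$. Proposition 1 gives

$$\rho^L/(2L)\le s_L^2\le F_L(e_L\nu^\circ)\le CL\max(1,x)^L,$$

with $C$ independent of $L$ and $\nu^\circ$. For all large $L$, therefore,

$$\tau\|W[e_L\nu^\circ]\|\ge\rho^{7/8}\quad\text{for every probability measure }\nu^\circ.\tag{A.8}$$

Fix such an $L$, and fix $\epsilon>0$ with $(1-3\epsilon)\rho^{1/8}>1$. Passing to subsequences, we distinguish two cases.

*Case 1: $\|\Pi\phi\|_2^2\ge\epsilon\|\phi\|_2^2$.* By (A.5), $\overline C$ has rank at most $\kappa+2$ and dominates $\{\Pi(f\phi)\}^{\otimes2}$. The squared distance of $\Pi(f\phi)$ from the span of the leading $\kappa+2$ eigenfunctions of $\widehat C$ is thus at most $2\|\widehat C-\overline C\|=o_p(\|\phi\|_2^2)$. Also

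$$\langle\Pi(f\phi),\phi\rangle\ge c\|\Pi\phi\|_2^2-Ch^{1/2}\|\phi\|_2^2\ge c\|\phi\|_2^2 .$$

So, with probability tending to one, the projection of $\psi$ on that span has norm at least $c$. The first branch of the estimator gives the assertion.

*Case 2: $\|\Pi\phi\|_2^2<\epsilon\|\phi\|_2^2$.* By (A.6), $\|\phi\|_2^2\lessapprox\lambda_n$. We condition on the pilot sample as before, so that $z\to\rho^{-3/4}$. By (3.2), the measure (A.7) has mass at least $\{1-2\epsilon-o(1)\}\|\phi\|_2^2/\lambda_n$. Proposition 2 and (A.8) give, for large $n$,

$$\|M_\phi\|-1/z\ge c\,\|\phi\|_2^2/\lambda_n.\tag{A.9}$$

Let $Z=\sum_iZ_i$ and $\mathcal S(Q)=E(ZQZ)$. For a diagonal $Q$ with bounded entries, let $\mathcal S_0(Q)$ be the diagonal matrix with entries

$$n'v_{Jk}\sum_{J',k'}w_n(x_J,x_{J'})\,v_{J'k'}Q_{J'k',J'k'} .$$

These entries are bounded, because $nv_{Jk}\le C/\lambda_n$ and $\sum v_{J'k'}\le C\lambda_n$.

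By (A.3), the entries of $\mathcal S(Q)-\mathcal S_0(Q)$ are $\lessapprox B^{-1/2}$ within an interval and $\lessapprox B^{-3/2}$ between intervals. Its absolute row sums, and hence its norm, tend to zero. The map $\mathcal S$ is positive, so its norm on symmetric matrices is $\|\mathcal S(I)\|=O(1)$. Iterating, we get

$$\limsup\|\mathcal S^l(I)\|=\limsup\|\mathcal S_0^l(I)\|\le C\sup_{x,y}\Big\langle\zeta(x),\Big(\tau\!\int e_L^2\,\zeta\otimes\zeta\Big)^{l-1}\zeta(y)\Big\rangle\le C\rho^{l-1},$$

with $C$ independent of $l$. Since $z^2\rho\to\rho^{-1/2}<1$, some fixed $l$ has $z^{2l}\|\mathcal S^l(I)\|\le1/2$ for large $n$. By submultiplicativity,

$$\sum_{l\ge0}z^{2l}\|\mathcal S^l(I)\|\le C.\tag{A.10}$$

We apply Lemma A.1(ii) to $Z$. Here $\varsigma=O(1)$, $\varrho\lessapprox(B/n)^{1/2}$, and $\upsilon^2\lessapprox1/B$ by (A.4), so its error tends to zero. Put $Q=\mathcal S(I)$. Then $\mathbf a^*\mathbf a=Q\otimes I$. Completing the square, in the spirit of Lehner (1999),

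$$\mathbf a+\mathbf a^*-zQ\otimes I=z^{-1}\{I-(I-z\mathbf a)^*(I-z\mathbf a)\}.\tag{A.11}$$

It follows that $\lambda_{\max}(Z-zQ)\le1/z+o_p(1)$.

Let $\mathbf y_0$ be the tensor product of a leading unit eigenvector of $M_\phi$ and the vacuum vector. Put $\mathbf y=\sum_{l\ge0}z^l\mathbf a^l\mathbf y_0$. Its terms are orthogonal, and $\|\mathbf a^l\mathbf y_0\|^2\le\|\mathcal S^l(I)\|$. So $\|\mathbf y\|^2\le C$ by (A.10).

We have $(I-z\mathbf a)\mathbf y=\mathbf y_0$. The operator $M_\phi\otimes I$ is positive and preserves the levels of the Fock space. Hence (A.11) gives

$$\big\langle\mathbf y,\{(M_\phi-zQ)\otimes I+\mathbf a+\mathbf a^*-z^{-1}I\}\mathbf y\big\rangle\ge\|M_\phi\|-1/z .$$

By Lemma A.1(ii) and (A.9),

$$\lambda_{\max}(M_\phi+Z-zQ)\ge1/z+c\|\phi\|_2^2/\lambda_n-o_p(1).$$

The sum $\sum A_i^2$ has mean $Q+M^2/n'$, and its truncated summands are positive semidefinite with norm $\lessapprox B/n$. Lemma A.1(i) gives $\|\sum A_i^2-Q\|\to_p0$. So (4.1) equals $M_\phi+Z-zQ+o_p(1)$ in norm. Subtracting the two eigenvalue bounds, with probability tending to one,

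$$n'\iint\widetilde w(x,y)\,(\widehat g\phi)(x)\,(\widehat g\phi)(y)\,dx\,dy=\widehat y^{\rm T}M_\phi\widehat y\ge c\|\phi\|_2^2/\lambda_n .$$

Integrate by parts once in each variable and use (A.1). The double integral is then at most $CE_V(\int_0^V\widehat g\phi)^2$. Since $\|\widehat g\|_2^2\le C\gamma\le C/(n\lambda_n)$, we conclude that $E_V\langle\widehat\psi,\psi\rangle^2\ge c$ in the second branch, with probability tending to one. ∎
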